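# Gradient Dispersion with Local Condensation over Fading Wireless Networks: The Exact Order of the Coding Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** In parallel successive learning (PSL), devices cut their gradients into chunks and pass them over device-to-device (D2D) links, and the recipients add what they receive before uploading. We ask how much latency this uncoded mechanism loses against the best code on the same links. (i) PSL requires a device to upload a whole vector or nothing, which can cost a factor of $N$ with $N$ devices. (ii) If partial uploads are allowed and D2D rates are set by path loss with exponent $\alpha$, chunking matches the uplink time of every code, with at most $3^\alpha$ times its D2D time. (iii) Under Rayleigh fading, the worst-case gain of coding is $\Theta(\sqrt{\log N})$. More generally, if a fade of depth $e^{-u}$ has probability $e^{-\Theta(u^\gamma)}$, the gain is $\Theta((\log N)^{1/(1+\gamma)})$ under a matching condition on the upper tail. The logarithmic gap known for arbitrary two-hop networks thus occurs under blockage, but not under multipath fading or shadowing. The upper bounds are constructive and hold for all device locations, transmit powers, and uplink rates.

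## I. Introduction

Every round of federated learning ends with a base station (BS) collecting a sum of local gradients. Hosseinalipour et al. [1] proposed a cooperative way to do this as part of PSL. In *gradient dispersion*, a device splits its vector into chunks and sends them to neighbors. In *local condensation*, each recipient adds the chunks it holds and uploads the result.

The mechanism never mixes different gradient entries. The authors of [1] optimize its parameters but do not compare it with other ways of using the same links. We make that comparison.

### A. Related Work

Over a finite field, coding computes a sum at the min-cut rate [2, Thm. 3.2], [3]. Communication-efficient gradient codes use the same effect [4], [5]. Uncoded aggregation corresponds to packing Steiner trees [2, Thm. 3.5], and the advantage of coding over tree packing is an integrality gap [6]. Tree-based schemes have recently been studied for all-reduce [7], and chunk-wise uploads for ring-shaped D2D networks [8].

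For two-hop networks with arbitrary capacities, the gap is of order $\log N$. The upper bound comes from randomized rounding for covering problems [9], [10], and the lower bound from combination networks [11]. To our knowledge, no better bound was available for the channel model of PSL.

Coding gaps are also known for broadcast in graph-based radio networks [12], [13]. Arbitrary node locations with random fading have been studied for link scheduling [14]. Our geometric argument uses the ball-tripling idea of Charikar and Panigrahy [15] and orders clients by priority as in Plesník [16]. Constant-factor algorithms for metric multi-cover appear in [17]. They minimize a sum of powers of radii, whereas we must control the load on every link.

### B. Shortcomings of Chunking and Solution Overview

*1) Whole-vector uploads:* In PSL, any device that uses its uplink sends a full vector. Remark 4 of [1] suggests partial uploads with overlapping chunks and leaves their design open. We design such schemes.

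*2) Entry-by-entry coverage:* A code only needs each device to have enough total capacity toward the BS. Chunking needs, for every entry, a set of uploaders that serves all devices at once. Geometry makes such sets easy to find, and fading can spoil them.

*3) A two-stage plan:* Random uploaders, at $O(L)$ times the uplink cost, serve each device on all but an $e^{-\Omega(L)}$ fraction of its entries. This remainder is small enough to cross a link faded by $e^{-L}$. We give each device $L$ fallback links per entry, chosen from the geometry alone. Under Rayleigh fading, all $L$ are worse than $e^{-L}$ with probability at most $e^{-L^2}$. Hence $L\approx\sqrt{\log N}$ suffices.

### C. Summary of Contributions

- We give a greedy chunk placement that, under path loss, needs no more uplink time than any code (Theorem 1).
- We bound the coding gain for an arbitrary fading law (Theorem 2) and prove a matching lower bound for the standard laws (Theorem 3). Table I lists the results.
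- We show that the gain under Rayleigh fading is constant when the uplink load is widely shared (Proposition 2).

**Table I.** Worst-case latency of chunking relative to coding.

| D2D channel | $\gamma$ | Ratio |
|---|---|---|
| Path loss only | – | at most $3^\alpha$ |
| Log-normal shadowing | 2 | $\Theta((\log N)^{1/3})$ |
| Rayleigh, Rician, Nakagami fading | 1 | $\Theta(\sqrt{\log N})$ |
| Random blockage | 0 | $\Theta(\log N)$ |

## II. System Model

We follow the last two phases of a PSL round: one hop of parallel D2D transmissions, then parallel uploads. As in [1], all links are orthogonal and error-free.

### A. Aggregation Task

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. Device $n$ holds a normalized gradient $g_n\in\mathbb F^M$, and the BS must recover $\sum_n g_n$ exactly. Here $\mathbb F$ is a finite field. A prime field large enough to prevent overflow models fixed-point entries, and a sum then occupies as many bits as a summand, as assumed in [1].

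Let $r_{n,m}$ be the D2D rate from $n$ to $m$ and $r_m$ the uplink rate of $m$, both in gradients per unit time. The two phases last $s>0$ and $t>0$; these are $T^{\mathsf M}$ and $T^{\mathsf U}$ in [1]. Define the budgets

$$x_{n,m}=s\,r_{n,m}\ \ (n\ne m),\qquad x_{n,n}=\infty,\qquad y_m=t\,r_m,\qquad z_{n,m}=\min\{x_{n,m},y_m\}.$$

### B. Coded and Uncoded Dispersion

In a *code*, the message from $n$ to $m$ is any function of $g_n$. The upload of $m$ is any function of $g_m$ and the messages it received.

**Definition 1** (Code Feasibility). The pair $(s,t)$ is *code-feasible* if, for every $\epsilon>0$ and all large $M$, some code delivers the sum with at most $(1+\epsilon)x_{n,m}M$ symbols on each D2D link and $(1+\epsilon)y_mM$ symbols on each uplink.

In *chunking*, each entry is handled by a map $\pi:\mathcal N\to\mathcal N$. Device $n$ sends the entry to $\pi(n)$, or keeps it if $\pi(n)=n$. Every device in $\pi(\mathcal N)$ uploads the sum of the entries assigned to it.

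**Definition 2** (Chunk Feasibility). A *plan* is a random map $\pi$. The pair $(s,t)$ is *chunk-feasible* if some plan satisfies

$$\Pr[\pi(n)=m]\le x_{n,m},\qquad \Pr[m\in\pi(\mathcal N)]\le y_m\qquad\text{for all } n,m. \tag{1}$$

A plan is executed by giving each map a chunk of entries proportional to its probability. Rounding the chunk lengths has a vanishing effect as $M\to\infty$. The rule of [1] is the case in which $\pi(\mathcal N)$ is a fixed set whose members keep their own gradients.

Let $T_{\sf code}\le T_{\sf chunk}\le T_{\sf PSL}$ be the infima of $s+t$ over the three classes. The *coding gain* is $T_{\sf chunk}/T_{\sf code}$.

### C. Channel Model

The devices are distinct points of a metric space with distance $d$, and $\alpha>0$ is the path-loss exponent. Device $n$ has a parameter $a_n>0$, with $a_n^\alpha$ proportional to its D2D transmit power. Put $\delta(n,m)=d(n,m)/a_n$. In suitable time units, the D2D rates of [1] are

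$$r_{n,m}=\ln\big(1+\xi_{n,m}\,\delta(n,m)^{-\alpha}\big). \tag{2}$$

The fading gains $\xi_{n,m}$ are independent copies of a random variable $\xi\ge0$; reciprocal gains $\xi_{n,m}=\xi_{m,n}$ are also allowed. They are fixed during a round and known to the BS. We set $\xi_{n,n}=1$.

A *network* consists of locations, powers, and uplink rates $r_m\ge0$. All of these are arbitrary, but they are chosen independently of the D2D fading.

Let $R(\delta)=\ln(1+\delta^{-\alpha})$, with $R(0)=\infty$. For $\delta=\delta(n,m)$, concavity of the logarithm gives

$$\min\{1,\xi_{n,m}\}R(\delta)\le r_{n,m}\le\max\{1,\xi_{n,m}\}R(\delta),\qquad R(\delta/3)\le3^\alpha R(\delta). \tag{3}$$

**Definition 3** (Deep-Fade Exponent). The law of $\xi$ has *exponent* $\gamma\ge0$ if there are $0<c_1\le c_2$ and $u_0\ge1$ such that, for all $u\ge u_0$,

$$e^{-c_2u^\gamma}\le\Pr[\xi\le e^{-u}]\le e^{-c_1u^\gamma},\qquad \mathbb E\big[\xi\,\mathbf 1\{\xi\ge e^u\}\big]\le e^{-c_1u^\gamma}. \tag{4}$$

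Rayleigh, Rician, and Nakagami gains have polynomial lower tails and exponential upper tails, so $\gamma=1$. Log-normal gains have $\gamma=2$. Blocking each link with a fixed probability in $(0,1)$ gives $\gamma=0$.

## III. Latency Analysis under Path Loss

We first state the benchmark. It is a case of the min-cut theorem for sums [2], [3], and we include a proof for completeness.

**Lemma 1** (Feasibility with Coding). *For arbitrary rates, $(s,t)$ is code-feasible if and only if*

$$\sum_{m}z_{n,m}\ge1\qquad\text{for every } n. \tag{5}$$

*Proof.* See Appendix A. ∎

**Proposition 1** (Cost of Whole-Vector Uploads). *Always $T_{\sf PSL}\le N\,T_{\sf code}$. Even without fading, $T_{\sf PSL}/T_{\sf chunk}$ can be arbitrarily close to $N$.*

*Proof.* Let $(s,t)$ be code-feasible, and let the uploaders be the devices with $y_m\ge1/N$. By (5), every other device $n$ has some $m$ with $z_{n,m}\ge1/N$. This $m$ is an uploader, and $n$ sends it everything. Times $(Ns,Nt)$ suffice.

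For the second claim, let all uplink rates be 1, so that $T_{\sf PSL}\ge1$. Place the devices so close that all D2D rates exceed $\varrho$. Sending the $i$-th of $N$ equal chunks to device $i$ takes total time at most $(1+1/\varrho)/N$. Let $\varrho\to\infty$. ∎

The next lemma drives all our upper bounds. The interval $[0,1)$ represents the gradient entries, and $\omega$ is a uniform point of it.

**Lemma 2** (Range Schedule). *Let $L\ge1$ be an integer. Let $c_{n,m}\in[0,1]$ satisfy $c_{n,m}\ge c_{n',m}$ whenever $\delta(n,m)\le\delta(n',m)$. In polynomial time, one can split $[0,1)$ into at most $N^2+1$ intervals and choose on each a set of active devices $m$ with radii $\rho_m$, such that:*

*(a) For all $m$ and $\rho\ge0$, with $\max\emptyset=0$,*
$$\Pr[m\text{ is active at }\omega\text{ and }\rho_m(\omega)\ge\rho]=\max\{c_{n,m}:\delta(n,m)\ge\rho\}.$$

*(b) If $\sum_mc_{n,m}\ge2L-1$, then at every $\omega$ the set*
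$$\mathcal A_n(\omega)=\{m\text{ active at }\omega:\ \delta(n,m)\le3\rho_m(\omega)\}$$
*has at least $L$ elements.*

*Proof.* See Appendix B. ∎

**Theorem 1** (Chunking under Path Loss). *Let $\xi\equiv1$ and let $(s,t)$ be code-feasible. There is a plan with at most $N^2+1$ contiguous chunks such that*

$$\Pr[m\in\pi(\mathcal N)]\le y_m,\qquad\Pr[\pi(n)=m]\le sR(\delta(n,m)/3).$$

*Consequently $(\kappa s,t)$ is chunk-feasible for*

$$\kappa=\min\Big\{3^\alpha,\ 1+\frac{\alpha\ln3}{\min_{n\ne m}r_{n,m}}\Big\}.$$

*Proof.* Apply Lemma 2 with $L=1$ and $c_{n,m}=\min\{1,z_{n,m}\}$. By (5) and (b), each $\mathcal A_n(\omega)$ is nonempty. Let $\pi(n)$ be its first element.

Part (a) with $\rho=0$ gives the uplink bound, and with $\rho=\delta(n,m)/3$ it gives the D2D bound. The value of $\kappa$ follows from (3) and $R(\delta/3)\le R(\delta)+\alpha\ln3$. ∎

**Main Takeaways.** Under path loss, coding is worth no more than a threefold increase in D2D range, whatever the number of devices. The simulations in [1] use $\alpha=3.2$, 100 mW over 100 kHz, and distances of at most 50 m. With fading removed, every D2D link there has an SNR above 59 dB, so $\kappa<1.26$. The construction uses only that $R$ is nonincreasing, so the bound $3^\alpha$ also holds for rates averaged over fast fading.

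**Remark 1.** For general nonincreasing $R$, the range factor 3 is optimal even in the plane. Take $s=1$, $R(\delta)=\mathbf 1\{\delta\le1\}$ for $\delta>0$, and a regular $2k$-gon with unit sides and $k$ odd. Alternate vertices have $(a_n,y_n)=(2,1/2)$ and $(1,0)$, so (5) holds. Fix a range factor below 3. For large $k$, a vertex of the second kind reaches only its two neighbors among the first kind. Every $\pi(\mathcal N)$ is then a vertex cover of a $k$-cycle and has size at least $(k+1)/2>\sum_my_m$.

## IV. Gradient Dispersion under Fading

We now turn to instantaneous rates. The first result allows any fading law.

**Theorem 2** (Chunking under General Fading). *Let an integer $L\ge1$ and a number $\Psi>0$ satisfy*

$$\Pr[\xi\le e^{-L}]\le e^{-\Psi},\qquad\mathbb E\big[\xi\,\mathbf 1\{\xi\ge e^L\}\big]\le e^{-\Psi},\qquad L\Psi\ge16\ln N. \tag{6}$$

*In every network, the following holds with probability at least $1-N^{-2}$: for all code-feasible $(s,t)$, the pair $\big(3s,\,(44L+4\alpha)t\big)$ is chunk-feasible. The plan can be sampled in expected polynomial time.*

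*Proof.* See Appendix C. ∎

The uplink overhead cannot be improved in order, even if chunking is given far more D2D time.

**Theorem 3** (Lower Bound for Chunking). *Let $\xi$ have exponent $\gamma$, and put $u=(\ln N)^{1/(1+\gamma)}$. There is $c>0$, depending only on the law of $\xi$, such that for all large $N$ some planar network with equal D2D powers and some $s>0$ have the following property. With probability at least $1-2/N$, the pair $(s,s)$ is code-feasible and $(e^{u/2}s,\ cus)$ is not chunk-feasible.*

*Proof.* See Appendix D. ∎

**Corollary 1** (Order of the Coding Gain). *Fix $\alpha$ and a fading law of exponent $\gamma$. There are constants $c',C>0$ such that, for all large $N$:*

- *In every network, $T_{\sf chunk}\le C(\ln N)^{1/(1+\gamma)}\,T_{\sf code}$ with probability at least $1-N^{-2}$.*
- *In some planar network, $T_{\sf code}<\infty$ and $T_{\sf chunk}\ge c'(\ln N)^{1/(1+\gamma)}\,T_{\sf code}$ with probability at least $1-2/N$.*

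*Proof.* For the first claim, apply Theorem 2 with $L=\lceil\max\{u_0,(16\ln N/c_1)^{1/(1+\gamma)}\}\rceil$ and $\Psi=c_1L^\gamma$. In Theorem 3, $T_{\sf code}\le2s$. Feasibility is monotone in both times and $cu\le e^{u/2}$ for large $N$, so $T_{\sf chunk}\ge cus$. ∎

The network in Theorem 3 has few usable uplinks. Under Rayleigh fading, some concentration of uplink capacity is necessary for an unbounded gain.

**Proposition 2** (Widely Shared Uplink Load). *Let $\xi$ be exponential with mean 1. Fix $\theta\in(0,1]$ and put $\ell=\lceil9/\theta\rceil+1$. With probability $1-o(1)$, uniformly over networks, the following holds: for all code-feasible $(s,t)$ with $\max_my_m\le N^{-\theta}$, the pair $(208\,\ell\,3^\alpha s,\ 16\,\ell\,t)$ is chunk-feasible.*

*Proof.* See Appendix E. ∎

**Main Takeaways.** The order of the coding gain is set by the frequency of deep fades. A faded link can still carry a small share of a gradient, while a blocked link carries nothing. This difference separates $\sqrt{\log N}$ from $\log N$. The growing part of the penalty falls on the uplink phase, since three times the D2D time is enough. We have not optimized the constants in Theorem 2, so it identifies an order of growth and is not a sharp estimate for small networks.

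## V. Conclusion

We compared gradient dispersion with local condensation against all codes on the same links. Whole-vector uploads can lose a factor of $N$. Partial uploads reduce the worst-case loss to a constant under path loss and to order $(\log N)^{1/(1+\gamma)}$ under fading, and the latter order is tight. The results concern latency with one D2D hop and orthogonal links. Energy objectives, several D2D rounds, and spatially correlated fading remain open.

## Appendix A: Proof of Lemma 1

**Necessity.** Fix $n$ and set all other gradients to zero. The upload of any $m\ne n$ is then a function of the message from $n$ to $m$. Hence the upload of each $m$, including $m=n$, takes at most $|\mathbb F|^{(1+\epsilon)z_{n,m}M}$ values. The BS must distinguish $|\mathbb F|^M$ values of $g_n$, so $(1+\epsilon)\sum_mz_{n,m}\ge1$ for every $\epsilon>0$.

**Sufficiency.** Draw independent uniform matrices $G_m$ over $\mathbb F$, with $M$ rows and $\lfloor(1+\epsilon)y_mM\rfloor$ columns. Device $n$ may use the first $\lfloor(1+\epsilon)z_{n,m}M\rfloor$ columns of each $G_m$. By (5), these are at least $(1+\epsilon)M-N$ columns.

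A union bound over nonzero row vectors shows that these columns fail to span $\mathbb F^M$ with probability at most $|\mathbb F|^{N-\epsilon M}$. For large $M$, we can therefore fix matrices for which they span for every $n$.

Device $n$ writes $g_n=\sum_mG_mv_{n,m}$, where $v_{n,m}$ is supported on its permitted columns, and sends those coefficients to $m$. Device $m$ uploads $\sum_nv_{n,m}$. The BS computes $\sum_mG_m\sum_nv_{n,m}=\sum_ng_n$. ∎

## Appendix B: Proof of Lemma 2

Number the devices so that $a_1\le\dots\le a_N$.

**Balls and weights.** Fix $m$ and list the distinct values of $\delta(\cdot,m)$ as $\rho^1>\rho^2>\cdots$. Let $c^1\le c^2\le\cdots$ be the corresponding values of $c_{\cdot,m}$, and put $c^0=0$. The *ball* $B=(m,\rho^i)$ has members $\{n:\delta(n,m)\le\rho^i\}$ and weight $w_B=c^i-c^{i-1}$.

There are at most $N^2$ balls. The balls with center $m$ that contain $n$ have total weight $c_{n,m}$.

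**Construction.** Process all balls in order of nonincreasing radius, giving each $B$ a set $\Omega_B\subseteq[0,1)$ of measure $w_B$ as follows.

An earlier ball $B'$ is a *$j$-rival of $B$ at $\omega$* if $\omega\in\Omega_{B'}$ and the two balls share a member of index at most $j$. Let $e_B(\omega)$ be the least $j$ for which $B$ has at least $L$ $j$-rivals at $\omega$, or $N+1$ if there is none.

A point is *available* to $B=(m,\rho^i)$ if no earlier ball with center $m$ took it. The available points have measure $1-c^{i-1}\ge w_B$. Among them, $B$ takes a set of measure $w_B$ with the largest values of $e_B$.

The function $e_B$ is constant on the intervals created so far. Thus $B$ can take whole intervals and split at most one, which leaves at most $N^2+1$ half-open intervals at the end.

Declare $m$ active at $\omega$ with radius $\rho$ if $\omega\in\Omega_{(m,\rho)}$. Balls with the same center take disjoint sets, so this is well defined. Summing the weights gives (a).

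**Proof of (b).** Suppose $|\mathcal A_n(\omega^*)|<L$, and let $B=(m,\rho)$ contain $n$. Let $B'=(m',\rho')$ be an $n$-rival of $B$ at $\omega^*$, with common member $j\le n$. Since $\rho\le\rho'$ and $a_j\le a_n$,

$$d(n,m')\le d(n,m)+d(m,j)+d(j,m')\le\rho a_n+\rho a_j+\rho'a_j\le3\rho'a_n.$$

So $m'\in\mathcal A_n(\omega^*)$. Rivals at one point have distinct centers, and therefore $e_B(\omega^*)>n$.

Let $\mathcal B$ be the family of balls that contain $n$ and whose center is not in $\mathcal A_n(\omega^*)$. For $B\in\mathcal B$, neither $B$ nor an earlier ball with the same center took $\omega^*$, since that would put the center in $\mathcal A_n(\omega^*)$. Thus $\omega^*$ was available to $B$ and was not taken. Hence every $\omega\in\Omega_B$ has $e_B(\omega)\ge e_B(\omega^*)>n$.

An earlier ball that contains $n$ and took $\omega$ is an $n$-rival of $B$ at $\omega$. So for $\omega\in\Omega_B$ there are fewer than $L$ such balls. It follows that each point lies in at most $L$ of the sets $\Omega_B$, $B\in\mathcal B$. The interval containing $\omega^*$ meets none of them, so $\sum_{B\in\mathcal B}w_B<L$.

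The remaining balls containing $n$ have total weight $\sum_{m\in\mathcal A_n(\omega^*)}c_{n,m}\le L-1$. Therefore $\sum_mc_{n,m}<2L-1$, which proves (b). ∎

## Appendix C: Proof of Theorem 2

We use the Chernoff bound in the following form. If $X_i\in[0,h]$ are independent and $\sum_i\mathbb EX_i\le\mu\le a$, then

$$\Pr\Big[\sum_iX_i\ge a\Big]\le(e\mu/a)^{a/h}. \tag{7}$$

Put $K=e^L$, $H=32L$, $A=6L+2\alpha$, and $v_0=1/(8N^5)$.

**Step 1: Schedules that do not depend on the fading.** Let $q(v)=0$ for $v<v_0$. Otherwise let $q(v)$ be the largest integer power of 2 not exceeding $\min\{v,1\}$.

Given $(s,t)$, call $m$ a *hub* if $y_m\ge1/H$, and *light* otherwise. For light $m$, put

$$\nu_{n,m}=\min\{KsR(\delta(n,m)),\,y_m\},\qquad b_{n,m}=q(\nu_{n,m}).$$

For hubs, put $b_{n,m}=0$. For light $m$ we have $b_{n,m}\le\nu_{n,m}$, and $\nu_{n,m}\le2b_{n,m}$ whenever $\nu_{n,m}\ge v_0$.

The function $q$ is nondecreasing and has at most $5+5\log_2N\le5N$ nonzero values. As $s$ varies, the matrix $\big(q(KsR(\delta(n,m)))\big)_{n,m}$ therefore takes at most $5N^3$ values. As $t$ varies, the vector $\big(q(y_m)\mathbf 1\{m\text{ light}\}\big)_m$ takes at most $6N^2$ values. These determine $b$, so $b$ ranges over at most $30N^5$ matrices. This family does not depend on the fading.

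For each $b$, apply Lemma 2 to $c=Hb$ with a fixed tie-breaking rule. This is permitted because $Hb_{n,m}\le1$ and $b_{n,m}$ is nonincreasing in $\delta(n,m)$. Call $n$ *well placed* for $b$ if $\sum_mb_{n,m}\ge1/16$. Such a device has $\sum_mc_{n,m}\ge2L$, and hence $|\mathcal A_n(\omega)|\ge L$ for all $\omega$.

**Step 2: Three properties of the fading.** With probability at least $1-N^{-2}$, the following hold for all $b$ and $n$.

- **(F1)** $\xi_{n,m}\le KN^4$ for all $m$.
- **(F2)** If $n$ is well placed, then for every $\omega$ some $m\in\mathcal A_n(\omega)$ has $\xi_{n,m}>1/K$.
- **(F3)** If $n$ is not well placed, then $\sum_mX_m<1/8$, where
$$X_m=\min\{1/H,\ 2b_{n,m}\xi_{n,m}/K\}\,\mathbf 1\{\xi_{n,m}\ge K\}.$$

By (6) and Markov's inequality, (F1) fails with probability at most $N^2/(KN^4)\le N^{-2}/e$.

For fixed $b$ and $n$, (F2) fails with probability at most $(N^2+1)e^{-L\Psi}$. Indeed, on each interval $\mathcal A_n$ is a fixed set of at least $L$ devices, and their gains from $n$ are independent.

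In (F3), $\sum_m\mathbb EX_m\le e^{-\Psi}/(8K)$. By (7) and $K\ge e$, the failure probability is at most $(e^{1-\Psi}/K)^{4L}\le e^{-4L\Psi}$.

Since $L\Psi\ge16\ln N$ and $N\ge2$, the total failure probability is at most

$$N^{-2}/e+30N^6(N^2+1)N^{-16}\le N^{-2}.$$

From now on, fix gains satisfying (F1)–(F3), a code-feasible $(s,t)$, and its matrix $b$.

**Step 3: Devices that need light uploaders are well placed.** Call $n$ *direct* if $\sum_{m\text{ hub}}z_{n,m}\ge1/2$. Otherwise, (5) gives $Z_n:=\sum_{m\text{ light}}z_{n,m}>1/2$.

For light $m$, (3) implies

$$z_{n,m}\le\max\{1,\xi_{n,m}/K\}\,\nu_{n,m},\qquad z_{n,m}<1/H.$$

Suppose $n$ is not well placed, and split the sum defining $Z_n$ into three parts.

- Terms with $\nu_{n,m}<v_0$ total at most $N\cdot N^4v_0=1/8$, by (F1).
- Other terms with $\xi_{n,m}<K$ total at most $2\sum_mb_{n,m}<1/8$.
- The remaining terms satisfy $z_{n,m}\le X_m$ and total less than $1/8$, by (F3).

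Thus $Z_n<1/2$. Every device that is not direct is therefore well placed.

**Step 4: The plan.** A direct device $n$ chooses a hub $m$ with probability proportional to $z_{n,m}$.

For the other devices we use exponential clocks, as in [10]. Draw a Poisson process of unit intensity on

$$\bigcup_{m\text{ light}}\{m\}\times[0,2y_m]\times[0,A],$$

and independently draw $\omega$ uniformly from $[0,1)$. A point $(m,v,\tau)$ is *usable* by $n$ if $v\le z_{n,m}/Z_n$. This threshold is at most $2y_m$. The usable points thus arrive at rate one in $\tau$, and each belongs to $m$ with probability $z_{n,m}/Z_n$.

If $n$ has a usable point, let $\pi(n)$ be the device owning the earliest one. Otherwise $n$ *falls back* to some $m\in\mathcal A_n(\omega)$ with $\xi_{n,m}>1/K$, which exists by Step 3 and (F2). The event that $n$ falls back has probability $e^{-A}$ and is independent of $\omega$.

Sampling this plan requires only the schedule for the current $b$ and the Poisson process.

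**Step 5: Uplink loads.** A hub uploads with probability at most $1\le Hy_m$. A light device uploads only if it owns a Poisson point or is active at $\omega$. By Lemma 2(a), this has probability at most

$$2Ay_m+Hy_m=(44L+4\alpha)y_m.$$

**Step 6: D2D loads.** Let $n\ne m$. The probability that $n$ chooses $m$ as a hub, or through a usable point, is at most $2z_{n,m}\le2x_{n,m}$.

A fallback to $m$ requires $\xi_{n,m}>1/K$, in which case $sR(\delta(n,m))\le Kx_{n,m}$ by (3). By Lemma 2(a) and (3), its probability is at most

$$e^{-A}\Pr[m\in\mathcal A_n(\omega)]\le e^{-A}HKs\,R(\delta(n,m)/3)\le e^{-A}HK^23^\alpha x_{n,m}\le x_{n,m}.$$

The last step uses $32L\le e^{4L}$ and $3^\alpha\le e^{2\alpha}$. The total load is at most $3x_{n,m}$, so (1) holds for $(3s,(44L+4\alpha)t)$. ∎

## Appendix D: Proof of Theorem 3

The idea is that deep fades create an approximate copy of the combination network of [11], with weak links in place of missing ones. Throughout, $N$ is large.

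**The network.** Choose $\beta\in(0,1/4]$ with $(e/\beta)^\beta\le e^{c_1/4}$. Put

$$\eta=\frac{c_1}{10\cdot2^\gamma c_2},\qquad Q=\Big\lceil\frac{4u}{c_1}\Big\rceil,\qquad k=\lfloor\eta Q\rfloor,\qquad s=\frac{2e^u}{\beta Q}.$$

Then $Q\le5u/c_1$ and $k\ge\eta Q/2$.

Take two discs of diameter $1/4$ whose centers are $3/4$ apart. Place $Q$ *gateways* in one and the other devices in the second, with all $a_n=1$. All distances are at most 1, and distances between the discs are at least $1/2$.

Gateways have uplink rate $1/(\beta Qs)$, so their budget at $t=s$ is $y=1/(\beta Q)$. The other devices have uplink rate zero.

**Step 1: Coding succeeds.** Call a gateway $m$ *good* for $n$ if $\xi_{n,m}>e^{-u}$. A gateway is always good for itself. For a good gateway, $x_{n,m}\ge s\ln(1+e^{-u})\ge se^{-u}/2=y$. So (5) holds for $n$ if it has at least $\beta Q$ good gateways.

There are at most $(e/\beta)^{\beta Q}$ sets of fewer than $\beta Q$ gateways, and each omits at least $3Q/4$ gateways. By (4), device $n$ fails with probability at most

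$$e^{c_1Q/4}\,e^{-3Qc_1u^\gamma/4}\le e^{-Qc_1u^\gamma/2}\le e^{-2u^{1+\gamma}}=N^{-2}.$$

Hence $(s,s)$ is code-feasible with probability at least $1-1/N$.

**Step 2: Every set of $k$ gateways is poor for some device.** Fix a set $Z$ of $k$ gateways and a non-gateway $n$. By (4),

$$\Pr\big[\xi_{n,m}\le e^{-2u}\text{ for all }m\in Z\big]\ge e^{-kc_2(2u)^\gamma}\ge e^{-u^{1+\gamma}/2}=N^{-1/2}.$$

These events are independent over $n$. Since $Q=O(\ln N)$, the probability that some $Z$ has no such device is at most $2^Qe^{-(N-Q)/\sqrt N}\le1/N$.

Assume from now on that every $Z$ has such a device $n_Z$. By (2), $r_{n_Z,m}\le2^\alpha e^{-2u}$ for all $m\in Z$.

**Step 3: Chunking fails.** Put

$$c=\min\Big\{\frac{\beta\eta}{2c_1},\ \frac{\beta}{8\ln(4/\eta)}\Big\},\qquad j=\Big\lfloor\frac{2cu}{\beta}\Big\rfloor.$$

Then $j\le k/2$ and $(\eta/4)^j\ge e^{-u/4}$.

Suppose a plan satisfies (1) for $(e^{u/2}s,\,cus)$. The set $S=\pi(\mathcal N)$ consists of gateways almost surely, and $\mathbb E|S|\le Q\cdot cuy=cu/\beta$. By Markov's inequality, $\Pr[|S|\le j]\ge1/2$.

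A uniformly random set of $k$ gateways contains any given set of size at most $j$ with probability at least $((k-j)/Q)^j\ge(\eta/4)^j$. By averaging, some $Z$ satisfies $\Pr[S\subseteq Z]\ge\frac12e^{-u/4}$.

Whenever $S\subseteq Z$, we have $\pi(n_Z)\in Z$. The D2D constraints in (1) then give

$$\tfrac12e^{-u/4}\le\sum_{m\in Z}e^{u/2}s\,r_{n_Z,m}\le Q\,e^{u/2}s\,2^\alpha e^{-2u}=\frac{2^{\alpha+1}}{\beta}\,e^{-u/2}.$$

This is false for large $N$. ∎

## Appendix E: Proof of Proposition 2

With probability $1-o(1)$, all gains lie in $[N^{-4},3\ln N]$. Use $q$ and $v_0$ from Appendix C, and now put

$$b_{n,m}=q\big(\min\{sR(\delta(n,m)),y_m\}\big)\le N^{-\theta}.$$

As before, $b$ ranges over at most $30N^5$ matrices that do not depend on the fading.

**Step 1: Row sums.** Fix $b$ and a row $n$ with $\sum_mb_{n,m}<1/16$. By (7),

$$\Pr\Big[\sum_mb_{n,m}\min\{\xi_{n,m},3\ln N\}\ge\tfrac38\Big]\le(e/6)^{N^\theta/(8\ln N)}.$$

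With probability $1-o(1)$, this event occurs for no such $b$ and $n$. By (3), every such row then satisfies

$$\sum_mz_{n,m}\le N(1+3\ln N)v_0+2\sum_m(1+\xi_{n,m})b_{n,m}<\tfrac18+\tfrac18+\tfrac34=1.$$

Hence, for code-feasible $(s,t)$, every row of $b$ sums to at least $1/16$.

**Step 2: A base plan.** For each matrix $b$ with this property, apply Lemma 2 with $c=16b$ and $L=1$. For large $N$, the entries of $c$ are at most 1. As in Theorem 1, we obtain a plan $\pi^0$ that does not depend on the fading and satisfies

$$p_{n,m}:=\Pr[\pi^0(n)=m]\le16\min\{3^\alpha sR(\delta(n,m)),\,y_m\},\qquad\Pr[m\in\pi^0(\mathcal N)]\le16y_m.$$

Let $F_n(\phi)=\sum_mp_{n,m}\mathbf 1\{\xi_{n,m}\le\phi\}$. Its mean is at most $\phi$, and its terms are at most $16N^{-\theta}$. By (7),

$$\Pr\big[F_n(\phi)\ge6\phi+N^{-\theta/2}\big]\le(e/6)^{N^{\theta/2}/16}.$$

Take a union bound over $b$, $n$, and the powers of 2 in $[N^{-4},1]$. With probability $1-o(1)$, we get $F_n(\phi)\le12\phi+N^{-\theta/2}$ throughout that range. It follows that

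$$F_n(\phi)^{\ell-1}\le13\min\{1,\phi\}\qquad\text{for all }\phi\ge N^{-4}.$$

For $\phi\ge N^{-\theta/2}$, this uses $F_n\le1$. For smaller $\phi$, it uses $(13N^{-\theta/2})^{\ell-1}\le N^{-4}$ for large $N$.

**Step 3: Best of $\ell$ draws.** Draw $\ell$ independent copies of $\pi^0$. Each device chooses, among its $\ell$ proposed recipients, one with the largest gain. The uplink load of $m$ is at most $16\ell y_m$.

For $n$ to choose $m\ne n$, one copy must propose $m$ and all others must propose devices with no larger gain. By (3),

$$\Pr[\pi(n)=m]\le\ell\,p_{n,m}F_n(\xi_{n,m})^{\ell-1}\le208\,\ell\,3^\alpha sR(\delta(n,m))\min\{1,\xi_{n,m}\}\le208\,\ell\,3^\alpha x_{n,m}.$$

This proves the proposition. ∎
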